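# Probably Exactly Correct Learning of Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing learning guarantees for concurrent stochastic games (CSGs) leave two gaps: the learned equilibrium is approximate, and certificates of non-existence are incomplete. We close both for every transition kernel outside an algebraic hypersurface. For any number of players, finitely many samples suffice to decide, with confidence $1-\delta$, whether an exact stationary Nash equilibrium exists. If one does, the players can then play one *exactly*, with optimal social welfare whenever the optimum is attained. They never learn their equilibrium probabilities, but draw actions with those probabilities from finitely many fresh samples per move. We also study the cost of exactness. For typical kernels it is at most singly exponential in a polynomial of the game size. For zero-sum total-reward games it is polynomial, for every kernel, after a small random perturbation of the rewards. For two-player general-sum games, exponentially many samples are necessary throughout a ball of constant radius, both for exact play and for deciding existence.

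## 1 Introduction

A Nash equilibrium (NE) of a concurrent game generally requires randomisation, with probabilities that depend continuously on the dynamics. Finite data never determine the dynamics, so learning algorithms aim for an $\varepsilon$-NE. He and Parker [14] give such a Probably Approximately Correct (PAC) algorithm for general-sum CSGs. Since stationary NE need not exist, it may instead certify non-existence. That certificate is incomplete, a limitation they describe as inherent. We ask: *can finite data settle whether an exact equilibrium exists and let the players play it, and at what cost?*

A small example shows that exact play does not require exact knowledge. In the zero-sum game $\begin{pmatrix}p&0\\0&1\end{pmatrix}$, where $p$ is an unknown success probability, the row player must choose row 1 with probability $1/(1+p)$. Let her toss a fair coin. On heads she plays row 1. On tails she privately samples the unknown transition, plays row 2 if it succeeds, and otherwise starts again. This is exactly optimal for every $p$ and uses at most one sample on average.

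Extending the example to all games raises two challenges. **1) Equilibria have no formula.** They are algebraic functions of high degree, and they can jump or disappear as the kernel changes. The learner must certify from data that it is following one branch. **2) Equilibria can be very sensitive.** The region on which one branch is valid may be tiny. Its size governs the sample complexity, and it behaves differently in zero-sum and general-sum games.

**Contributions.** We define *probably exactly correct* (PEC) learning for CSGs and prove three theorems.

- **Exact play and complete certificates (Theorem 1).** One algorithm is sound for every kernel. For almost every kernel, it decides existence and implements an exact stationary NE when there is one. It covers unbounded reachability without a stopping assumption, and the rewards need not be generic.
- **Polynomial cost for zero-sum games (Theorem 2).** With slightly perturbed rewards, polynomially many samples suffice for exactly optimal play.
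- **Exponential cost for general-sum games (Theorem 3).** The lower bound is unconditional and survives arbitrary perturbations of a fixed constant size.

**Related work.** *PAC learning* of stochastic games gives approximate solutions [3, 4, 14, 18]. Exact identification has been studied for discrete answers, such as an optimal MDP policy [1]. For noisy matrix games, instance-dependent bounds appear in [20]. *Robust equilibria* must hold for every kernel in an uncertainty set, and they may fail to exist [15]. Our samplers form an exact robust equilibrium over a whole confidence box.

*Bernoulli factories* turn a coin of unknown bias into a coin whose bias is a prescribed function of it [17]; see [22] for several coins. Our sampler adapts the power-series approach of Nacu and Peres [21] and uses Huber's linear factory [16]. The closest idea is due to Dughmi et al. [13], who use factories to obtain exact incentive compatibility in mechanism design. The example above is an instance of their Bernoulli race. We know of no earlier result on exact mixed equilibrium play in unknown stochastic games.

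*Generic and smoothed regularity* of equilibria has a long history. Semialgebraic genericity arguments appear in [6], and generic discounted games are treated in [12]. Smoothed condition bounds are known for linear programs [24], matrix games [2] and deterministic turn-based games [19]. We prove the matrix bound we need and extend it to concurrent stochastic games. Our lower bound uses arithmetic gadgets in the style of [10]. It is a statistical counterpart to the smoothed computational hardness in [8].

## 2 Preliminaries

For $c\in\mathbb R^d$, let $B(c,R)=\{z\in\mathbb C^d:\|z-c\|_\infty<R\}$. We fix $\delta\in(0,1/10]$.

**Definition 1 (CSG).** A CSG has players $1,\dots,n$, a finite state set $S$ with initial state $\bar s$, finite action sets $A_i(s)$, rewards $r_i(s,a)$ and a kernel $P(\cdot\mid s,a)$. The set of *slots*, or pairs $(s,a)$ of a state and a joint action, is $\Xi$.

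**Objectives.** Each player maximises the expectation of one of the following:

1. the indicator of reaching, or of avoiding, a set of states, either within $H$ steps or over the whole play;
2. the reward accumulated over $H$ steps;
3. the total reward until a terminal set is reached, provided every profile reaches it almost surely from every state.

Discounted reward is a special case of (3). The *size* of the game is $L=n+|S||\Xi|+H$, with $H$ omitted if no objective is bounded.

**Solution concepts.** Following [14], an *equilibrium* is a stationary profile from which no player can gain by deviating, whatever the starting state. We allow history-dependent deviations. An equilibrium is *optimal* if it maximises the sum of payoffs at $\bar s$ among all equilibria. The *status* of a game is 0 if it has no equilibrium, 2 if it has an optimal one, and 1 otherwise.

## 3 PEC-CSG

**Game setting.** Everything except the transition probabilities is known, including the support. Omitting one successor of each slot identifies kernels with points $\theta$ of an open polytope $\Theta\subset(0,1)^d$. We assume $d\ge1$. Section 4.3 dispenses with the known support.

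**Learning.** A *sample* is an independent draw from $P(\cdot\mid s,a)$ at a chosen slot. Thus one sample flips a coin of bias $\theta_j$, for any chosen $j$. Under the reachability assumption of [14], a sample costs at most $1/p_{\rm reach}$ trajectories in expectation.

A *sampler* for player $i$ is a randomised procedure that takes a state, draws fresh private samples and returns an action.

**Definition 2 (PEC-CSG).** A learner draws samples and may halt. It then outputs a status and, if that status is nonzero, one sampler per player. The output is *correct* for $\theta$ if the status is right, the samplers halt almost surely, and their action distributions form an equilibrium, which is optimal when the status is 2.

- The learner is *sound* if, for every kernel, it halts with an incorrect output with probability at most $\delta$.
- It *solves* $\theta$ at cost $(K,M)$ if, with probability at least $1-\delta$, it halts within $K$ samples with a correct output whose samplers each use at most $M$ samples per move in expectation.

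Against correct samplers, even a player who knows $\theta$ gains nothing by deviating. The next result shows why the definition allows exceptional kernels and sampling during play.

**Proposition 1 (Limits of exact learning).**

1. Let $E\subseteq\Theta$ be the set of kernels with an equilibrium. Some sound test for membership in $E$ halts with probability at least $1-\delta$ at every kernel off the boundary of $E$. On the boundary, every sound test halts with probability at most $2\delta$.
2. In the introductory example, a learner that outputs an explicit mixed strategy after finitely many samples is exactly right with positive probability for only countably many $p\in(0,1)$.

The proof is in Appendix A. Our algorithm looks for the following object.

**Definition 3 (Chart).** A *chart* with centre $c\in\Theta$ and radius $R\le1$ consists of a status shared by all kernels in $B(c,R)$ and, if that status is nonzero, holomorphic functions $\pi_{i,s,a}$ on $B(c,R)$ such that:

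1. they are real at real points, and $\sum_a\pi_{i,s,a}\equiv1$;
2. $|\pi_{i,s,a}(z)|\le2\pi_{i,s,a}(c)$ throughout $B(c,R)$;
3. for every kernel $\theta\in B(c,R)$, the profile $\pi(\theta)$ is an equilibrium, optimal if the status is 2.

**Algorithm 1.** For $t=1,2,\dots$:

1. Put $\alpha=2^{-t}$. Draw $\lceil4^t\ln(2dt(t+1)/\delta)\rceil$ fresh samples from each slot, and let $c$ be the empirical kernel.
2. Try to construct a chart centred at $c$, using Lemma 2 or Lemma 4.
3. If its radius satisfies $R\ge12d\alpha$, output its status and, if that is nonzero, the samplers of Lemma 1.

## 4 PEC-CSG guarantees

The analysis has three steps. We show that a chart yields exact samplers (Section 4.1). We construct charts and bound their radii (Sections 4.2 and 4.3). We then show that no learner avoids exponential cost in general (Section 4.4).

Let $\mathcal E$ be the event that $\|c-\theta\|_\infty\le\alpha$ in every round. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$.

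### 4.1 Exact sampling

**Lemma 1 (Sampling from a chart).** Given a chart of nonzero status and $\alpha\le R/(12d)$, there are samplers whose action distributions equal $\pi(\theta)$ for every kernel with $\|\theta-c\|_\infty\le\alpha$. They use $O(\alpha^{-3})$ samples per move in expectation.

*Proof sketch.* Correct $\pi(c)$ by an unbiased estimate of one randomly chosen Taylor term. A linear factory keeps the correction small enough that the result is always a probability vector. The full proof is in Appendix B.

**Corollary 1.** Algorithm 1 is sound. If it stops by round $t$ on $\mathcal E$, it solves $\theta$ at cost $K=O(|\Xi|4^t\log(dt/\delta))$ and $M=O(8^t)$.

### 4.2 General-sum games

**Lemma 2 (Algebraic charts).** For every game there are $D=2^{\mathrm{poly}(L)}$ and a nonzero polynomial $\Delta(\theta)$ of degree at most $D$ with the following property. Let $\rho(c)$ be the sup-norm distance from $c$ to the complex zeros of $\Delta$, capped at 1. If $c\in\Theta$ and $\rho(c)>0$, then all real points of $B(c,\rho(c))$ lie in $\Theta$, and $c$ has a chart of radius $\rho(c)/(1000D)$. These charts agree at every kernel they share.

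**Lemma 3 (Typical radius).** For $u\in(0,1)$, the set $\{\theta\in\Theta:\rho(\theta)<u\}$ has volume at most $4d^2D^2(D+1)^d\,u$.

**Theorem 1 (Exact play and complete certification).** For every CSG with the objectives of Section 2, Algorithm 1 is sound and solves every kernel with $\Delta(\theta)\ne0$ at finite cost. For each $\beta\in(0,1/2]$, it solves all but a fraction $\beta$ of $\Theta$ at cost
$$K=2^{\mathrm{poly}(L)}\beta^{-2}\log\frac1{\beta\delta},\qquad M=2^{\mathrm{poly}(L)}\beta^{-3}.$$

*Proof sketch.* Select an equilibrium by a rule with a bounded number of quantifier alternations. Away from a discriminant, each selected probability is holomorphic and is either identically zero or nowhere zero. Bloch's theorem bounds its *relative* variation, however small the probability is. The full proofs are in Appendix C.

These bounds involve neither the rewards nor a stopping probability. Because the charts agree, the players may also run the algorithm separately on private data. They then play the same equilibrium with probability at least $1-n\delta$, without communicating.

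### 4.3 Zero-sum games

Consider two-player zero-sum total-reward games with at most $A$ actions per player in each state. The *duration* of a kernel is the largest expected time to termination over all states and profiles. In this subsection $H$ bounds the duration, so discount factor $\gamma$ gives $H=1/(1-\gamma)$.

Here the support is unknown. The vector $\theta$ lists all transition probabilities into nonterminal states, and $\Theta$ consists of all kernels of finite duration. By Shapley's argument [23], the value $V$ is the unique solution of
$$V(s)=\operatorname{val}Q_s,\qquad Q_s(a,b)=r(s,a,b)+\sum_{s'}P(s'\mid s,a,b)V(s'),\tag{1}$$
with $V=0$ on terminal states. Optimal strategies of the matrices $Q_s$ form an equilibrium.

**Definition 4 (Regularity).** Let $\kappa\in(0,1]$. A matrix game $Q$ of value $v$, with the row player maximising, is *$\kappa$-regular* if it has optimal strategies $x,y$ with supports $I,J$ of equal size such that:

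1. all positive entries of $x$ and $y$ are at least $\kappa$;
2. $(Qy)_a\le v-\kappa$ for $a\notin I$, and $(x^\top Q)_b\ge v+\kappa$ for $b\notin J$;
3. $\|Q_{IJ}z-w\mathbf1\|_\infty\ge\kappa\|z\|_\infty$ whenever $\mathbf1^\top z=0$ and $w\in\mathbb R$, and likewise for $Q_{IJ}^\top$.

A CSG is $\kappa$-regular if every $Q_s$ is.

**Lemma 4 (Large charts).** Suppose the game with kernel $c$ is $\kappa$-regular, has duration at most $H$, and has $|r|\le R_{\max}$ with $R_{\max}\ge1$. Put $\Lambda=2|S|AHR_{\max}/\kappa$. For an absolute constant $C$, there is a chart at $c$ of radius $\Lambda^{-C}$. Every kernel in it has duration at most $2H$ and gives a $\kappa/2$-regular game.

**Lemma 5 (Smoothed regularity).** Fix a kernel of duration at most $H$, rewards in $[-1,1]$, and $\sigma,\beta\in(0,1/2]$. Add independent $N(0,\sigma^2)$ noise to each reward $r(s,a,b)$. With probability at least $1-\beta$, the resulting game is $\kappa$-regular, with $1/\kappa$ and $R_{\max}$ at most $\mathrm{poly}(|S|,A,H,1/\sigma,1/\beta)$.

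**Theorem 2 (Polynomial exact learning).** For zero-sum total-reward games, Algorithm 1 is sound and needs no knowledge of the support or the duration. In the setting of Lemma 5, for *every* kernel, with probability at least $1-\beta$ over the noise it solves the perturbed game at cost
$$K=q\log(1/\delta),\qquad M=q,\qquad q=\mathrm{poly}(|S|,A,H,1/\sigma,1/\beta).$$

*Proof sketch.* The noise at a state affects its continuation payoffs only through the number $V(s)$. Integrating out this number reduces Lemma 5 to one matrix game. The zero-sum structure then gives a polynomial bound on the inverse Jacobian of (1). The full proofs are in Appendix D.

### 4.4 Lower bound

An *$\eta$-perturbation* of a game changes each reward and each transition probability by at most $\eta$ and preserves the support.

**Theorem 3 (Exponential cost on a ball).** There is an absolute constant $\eta>0$ such that, for all large even $m$, there are two-player games $G_m$ and $G'_m$, with $O(m)$ states and at most three actions per player, satisfying the following.

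1. $G_m$ is an acyclic total-reward game with rewards bounded by an absolute constant. On every $\eta$-perturbation of it, every sound learner has probability at most $2/5$ of producing its first move within $1.44^m/2000$ samples. This count includes both learning and the sampler.
2. $G'_m$ has one reachability and one avoidance objective. On every $\eta$-perturbation of it, every sound test for equilibrium existence has probability at most $2/5$ of halting within $1.44^m/2000$ samples.

*Proof sketch.* A $2\times2$ general-sum game can amplify a change in a continuation payoff. A choice between two such games also folds it, so backward induction iterates an expanding tent map. Kernels with opposite answers are therefore exponentially close to every kernel in the ball. The full proof is in Appendix E.

## 5 Conclusion

For almost every kernel, both the error $\varepsilon$ and the incompleteness of non-existence certificates can be removed from equilibrium learning. Certification is impossible precisely on the boundary of the existence region, which has measure zero. Exactness also separates two classes of games: it has smoothed polynomial cost in zero-sum games and can have exponential cost throughout a ball of general-sum games. Whether exact coarse correlated equilibria have smoothed polynomial cost remains open.

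## References

[1] A. Al Marjani, A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. ICML, 2021.

[2] I. Anagnostides, T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. NeurIPS, 2024.

[3] A. Asadi, K. Chatterjee, P. Kebis. PAC learning in turn-based stochastic games with reachability objectives. arXiv:2607.14877, 2026.

[4] P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. CAV, 2019.

[5] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[6] L. Blume, W. Zame. The algebraic geometry of perfect and sequential equilibrium. *Econometrica*, 1994.

[7] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. FOCS, 2020.

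[9] J. Conway. *Functions of One Complex Variable I*, 2nd ed. Springer, 1978.

[10] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

[11] L. de Alfaro, T. Henzinger, O. Kupferman. Concurrent reachability games. *Theor. Comput. Sci.*, 2007.

[12] U. Doraszelski, J. Escobar. A theory of regular Markov perfect equilibria in dynamic stochastic games. *Theoretical Economics*, 2010.

[13] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[14] A. Y. He, D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.

[15] A. Y. He, D. Parker. Robust verification of concurrent stochastic games. arXiv:2601.12003, 2026.

[16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

[17] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

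[18] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.

[19] B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. ICALP, 2024.

[20] A. Maiti, K. Jamieson, L. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. AISTATS, 2023.

[21] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[22] R. Paes Leme, J. Schneider. Multiparameter Bernoulli factories. *Ann. Appl. Probab.*, 2023.

[23] L. Shapley. Stochastic games. *PNAS*, 1953.

[24] D. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.*, 2003.

## A Proof for the limits of exact learning (Proposition 1)

(1) Use the confidence boxes of Algorithm 1, and stop once membership in $E$ is constant on the kernels in the current box. On $\mathcal E$ the answer is right, and the test stops if $\theta$ is off the boundary.

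Conversely, the probability that a test gives a particular answer within $K$ samples is continuous in $\theta$. A boundary point is a limit of kernels at which that answer is wrong, so the probability there is at most $\delta$. Sum over the two answers and let $K\to\infty$.

(2) Every finite sequence of samples has positive probability under every $p\in(0,1)$. Hence an output that has positive probability under some $p$ also has positive probability under $p=1/2$. There are only countably many such outputs, and each equals $1/(1+p)$ for at most one $p$. ∎

## B Proof for exact sampling (Lemma 1)

We use Huber's theorem [16]: given $C>1$ and a coin of unknown bias $p$ with $Cp\le1/2$, one can generate a coin of bias exactly $Cp$ using $O(C)$ flips in expectation.

**A small unbiased estimator.** Fix $j$. Let $Y$ be the mean of $\lceil\alpha^{-2}\rceil$ flips of the coin $\theta_j$, minus $c_j$. Then
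$$|Y|\le1,\qquad \mathbb EY=\theta_j-c_j,\qquad \mathbb E|Y|\le\alpha+\alpha/2.$$
Write $Y^\pm$ for the positive and negative parts of $Y$. Drawing $Y$ and then a Bernoulli variable of mean $Y^\pm$ gives a coin of bias $\mathbb EY^\pm\le3\alpha/2$. Huber's theorem with $C=1/(3\alpha)$ turns these into coins $b^\pm$ of bias $\mathbb EY^\pm/(3\alpha)$. Thus $Z_j=3\alpha(b^+-b^-)$ satisfies
$$|Z_j|\le3\alpha,\qquad\mathbb EZ_j=\theta_j-c_j,$$
and costs $O(\alpha^{-3})$ samples in expectation.

**The sampler.** Fix a player and a state, and expand $\pi_a(c+z)=\sum_\nu\pi_{a,\nu}z^\nu$ over multi-indices $\nu$. The coefficients are real, and $\sum_a\pi_{a,\nu}=0$ for $\nu\neq0$. Cauchy's estimate gives $|\pi_{a,\nu}|\le2\pi_a(c)R^{-|\nu|}$.

Draw $k\ge1$ with probability $2^{-k}$, and then independent uniform indices $j_1,\dots,j_k\in\{1,\dots,d\}$. Let $\nu$ be their vector of multiplicities. This vector has probability $q_\nu=(2d)^{-k}k!/\nu!\ge(2d)^{-k}$. Using an independent estimator for each factor, put
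$$\xi_a=\pi_a(c)+\frac{\pi_{a,\nu}}{q_\nu}Z_{j_1}\cdots Z_{j_k}.$$
The correction has absolute value at most $2\pi_a(c)(6d\alpha/R)^k\le\pi_a(c)$, and the corrections sum to zero over $a$. So $\xi$ is a probability vector, and the sampler draws its action from it. Action $a$ then has probability
$$\mathbb E\xi_a=\pi_a(c)+\sum_{\nu\ne0}\pi_{a,\nu}(\theta-c)^\nu=\pi_a(\theta).$$
Since $\mathbb Ek=2$, the expected cost is $O(\alpha^{-3})$. ∎

Corollary 1 follows because, on $\mathcal E$, the true kernel satisfies the hypothesis of Lemma 1 whenever the algorithm stops.

## C Proofs for general-sum games (Theorem 1)

We use three standard results.

- **Quantifier elimination** [5, Theorem 14.16]. Consider a first-order formula over the reals with a bounded number of quantifier blocks, whose number of variables, number of polynomials and degrees are at most $\ell$. It is equivalent to a quantifier-free formula with $2^{\mathrm{poly}(\ell)}$ polynomials of degree $2^{\mathrm{poly}(\ell)}$.
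- **Frontiers** [7, Section 2.8]. A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X=\dim\overline X$.
- **Bloch's theorem** [9, XII.1.4]. If $g$ is holomorphic near the closed unit disc, the image of that disc contains a disc of radius $|g'(0)|/72$.

### Proof of Lemma 2

**Step 1: a canonical selection.** The payoffs of a stationary profile $x$ satisfy Bellman equations that are polynomial in $\theta$, $x$ and the payoffs. For bounded and total-reward objectives these equations determine the payoffs. Unbounded reachability probabilities are their least nonnegative solution, which takes one universal block to express. Avoidance is the complement.

Against stationary opponents a player faces a finite MDP. For unbounded objectives it therefore suffices to quantify over stationary deviations. For bounded objectives, the best-response value is given by backward induction with polynomially many variables. Hence "$x$ is an equilibrium at $\theta$" and "$x$ is an optimal equilibrium at $\theta$" have formulas of size $\mathrm{poly}(L)$ with boundedly many blocks.

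Let $X(\theta)$ be the set of optimal equilibria if there are any, and the set of all equilibria otherwise. This set need not be closed. When it is nonempty, maximise over its compact closure the function
$$x\mapsto\min\{1,\operatorname{dist}(x,\overline{X(\theta)}\setminus X(\theta))\},$$
where distance to the empty set is infinite. The closure of the frontier has smaller dimension than $X(\theta)$, so the maximum is positive. The maximisers therefore form a nonempty compact subset of $X(\theta)$. Let $f(\theta)$ be the lexicographically least one.

Put $f(\theta)=0$ when $X(\theta)$ is empty, and append the status as a further coordinate. This construction adds only boundedly many quantifier blocks. So the graph in $\Theta\times\mathbb R$ of each coordinate $f_k$ has a quantifier-free description by $2^{\mathrm{poly}(L)}$ nonzero polynomials in $(\theta,y)$, each of degree $2^{\mathrm{poly}(L)}$.

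**Step 2: holomorphic branches.** Let $F_k(\theta,y)$ be the squarefree part of the product of these polynomials and the polynomial $y$. Define
$$\Delta=\prod_k\operatorname{Res}_y(F_k,\partial_yF_k).$$
Each resultant is, up to sign, a leading coefficient times a discriminant. It is nonzero because $F_k$ is squarefree. Choose an integer $D=2^{\mathrm{poly}(L)}$ bounding the degrees of $\Delta$ and all $F_k$.

Write $\rho=\rho(c)$. On the polydisc $B(c,\rho)$, the polynomial $F_k(z,\cdot)$ has constant degree and simple roots. The polydisc is simply connected, so these roots are holomorphic functions of $z$, pairwise distinct everywhere.

The number $f_k(c)$ is one of the roots. Otherwise no polynomial of the description would vanish at $(c,f_k(c))$, and the graph would contain an open set. Let $\varphi_k$ be the branch through this root. The branch $z\mapsto\overline{\varphi_k(\bar z)}$ agrees with it at $c$, and hence everywhere. So $\varphi_k$ is real at real points.

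Since roots are simple, exactly one irreducible factor of $F_k$ vanishes at each point $(z,\varphi_k(z))$. By connectedness it is always the same factor. This has two consequences.

- Every polynomial of the description has constant sign along the real part of the branch. Hence all real points of $B(c,\rho)$ lie in $\Theta$, and $f_k=\varphi_k$ there.
- Since $y$ is a factor of $F_k$, the branch $\varphi_k$ is identically zero or nowhere zero.

The status is continuous on the real box, and so it is constant. If it is nonzero, the action probabilities sum to one on the real box, and hence on the polydisc.

**Step 3: relative variation.** Suppose $\varphi_k$ is nowhere zero. Fix $z\in B(c,\rho/2)$ and $w\in\mathbb C^d$ with $\|w\|_\infty=1$. Put $h(t)=\varphi_k(z+t\rho w/2)$ for $|t|\le1$.

If $h$ is nonconstant, it takes each value $v$ at no more than $D$ points. Indeed, those points are roots of $t\mapsto F_k(z+t\rho w/2,v)$. If this polynomial vanished identically, the constant $v$ would be a root branch along the disc, and $h$ could meet it only by being equal to it.

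Let $g=\log h$. A disc of radius greater than $\pi D$ contains $D+1$ points spaced $2\pi i$ apart, all with the same exponential. Bloch's theorem therefore gives $|g'(0)|\le72\pi D$. So all unit directional derivatives of $\log\varphi_k$ on $B(c,\rho/2)$ are at most $144\pi D/\rho$ in modulus. On $B(c,\rho/(1000D))$ we obtain
$$|\varphi_k|\le e^{0.46}\varphi_k(c)\le2\varphi_k(c).$$
The branches thus form a chart. All these charts agree with $f$ at real points. ∎

### Proof of Lemma 3

Let $q$ be a polynomial of degree at most $D$, and let $\lambda>0$. Consider a line in coordinate direction $j$ on which $q$ is not identically zero. On this line $\partial_jq/q$ is the sum of $1/(t-t_0)$ over the complex roots $t_0$. So $|\partial_jq|>\lambda|q|$ can hold only within distance $D/\lambda$ of a root. By Fubini's theorem, it holds on a subset of $[0,1]^d$ of volume at most $2D^2/\lambda$.

Apply this to every $j$ and to each of the at most $(D+1)^d$ nonzero derivatives of $\Delta$, including $\Delta$ itself. Outside a set of volume $2dD^2(D+1)^d/\lambda$, we have $\Delta(\theta)\ne0$ and $|\partial^\nu\Delta(\theta)|\le\lambda^{|\nu|}|\Delta(\theta)|$ for all $\nu$. Taylor's formula then gives
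$$|\Delta(\theta+z)-\Delta(\theta)|\le(e^{d\lambda\|z\|_\infty}-1)|\Delta(\theta)|<|\Delta(\theta)|$$
for complex $z$ with $\|z\|_\infty\le1/(2d\lambda)$. Take $\lambda=1/(2du)$. ∎

### Proof of Theorem 1

Soundness is Corollary 1. Suppose $\Delta(\theta)\neq0$, the event $\mathcal E$ holds, and $\alpha\le\rho(\theta)/(24000dD)$. Lemma 2 applied at $\theta$ shows that $c\in\Theta$. Also $\rho(c)\ge\rho(\theta)/2$, so the chart at $c$ has radius at least $12d\alpha$.

The algorithm therefore stops by a round with $2^t\le48000dD/\rho(\theta)$. The volume of $\Theta$ is at least $1/d!$, so Lemma 3 gives $\rho(\theta)\ge\beta\,2^{-\mathrm{poly}(L)}$ outside a fraction $\beta$ of $\Theta$. Corollary 1 gives the stated costs. ∎

## D Proofs for zero-sum games (Theorem 2)

### Proof of Lemma 4

Fix the supports $I_s,J_s$ at $c$. Let $\widetilde Q_s$ be the restriction to $I_s\times J_s$ of the matrix in (1), viewed as a function of $(\theta,V)$. Consider the square polynomial system $\Phi(\theta,w)=0$ in $w=(y,V,x,V')$ given by
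$$\widetilde Q_sy_s=V(s)\mathbf1,\quad\mathbf1^\top y_s=1,\quad\widetilde Q_s^\top x_s=V'(s)\mathbf1,\quad\mathbf1^\top x_s=1.$$
The equilibrium at $c$ gives a solution $w_0$ with $V'=V$. Let $\mathcal J=\partial_w\Phi(c,w_0)$. All norms below are sup norms.

Suppose $\|\mathcal J\dot w\|\le1$. Multiply the linearisation of the first equation by $x_s^\top$, and use $x_s^\top\widetilde Q_s=V(s)\mathbf1^\top$. This gives
$$|V(s)\mathbf1^\top\dot y_s+(P_{xy}\dot V)(s)-\dot V(s)|\le1,$$
where $P_{xy}$ is the transition matrix of the equilibrium on nonterminal states. Since $|\mathbf1^\top\dot y_s|\le1$ and $\|(\mathrm{Id}-P_{xy})^{-1}\|\le H$, we get $\|\dot V\|\le H(1+HR_{\max})$.

Now apply condition 3 of Definition 4 to $\dot y_s-(\mathbf1^\top\dot y_s)y_s$ and to $\dot x_s-(\mathbf1^\top\dot x_s)x_s$. The first and third linearised equations bound $\dot y$ and $\dot x$ by $\Lambda^{O(1)}$. The third then bounds $\dot V'$. Thus $\|\mathcal J^{-1}\|\le\Lambda^{O(1)}$.

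The first and second derivatives of $\Phi$ are at most $\Lambda^{O(1)}$ on the complex unit neighbourhood of $(c,w_0)$. Choose a large absolute constant $C'$, and then a larger one $C$. For $\theta\in B(c,\Lambda^{-C})$, the map $w\mapsto w-\mathcal J^{-1}\Phi(\theta,w)$ is a $1/2$-contraction of the closed complex ball of radius $\Lambda^{-C'}$ about $w_0$ into itself. Its fixed point is a uniform limit of polynomials in $\theta$ with real coefficients. It is therefore holomorphic, and real at real points.

Extend $x$ and $y$ by zero off their supports. Their positive entries move by less than $\kappa/2$, which gives conditions 1 and 2 of a chart.

At a real kernel in this polydisc, the three regularity conditions persist with $\kappa/2$, provided $C'$ is large enough. Moreover $V'(s)=x_s^\top\widetilde Q_sy_s=V(s)$. Hence $V$ solves (1), and $x_s,y_s$ are optimal in $Q_s$.

Finally, the vector $T\le H$ of maximal expected termination times at $c$ satisfies $T(s)\ge1+\sum_{s'}c(s'\mid s,a,b)T(s')$. Replacing $c$ by $\theta$ changes the sum by at most $|S|H\Lambda^{-C}\le1/2$. So the duration at $\theta$ is at most $2H$, and $(x,y)$ is an equilibrium. It is optimal because social welfare is identically zero. ∎

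### Proof of Lemma 5

We first treat a single matrix.

**Claim.** Let $Q=\bar Q+\sigma G$ have $\ell\le A$ rows and at most $A$ columns. Suppose $|\bar Q_{ab}|\le U$, where $U\ge1$, and $G$ has independent standard normal entries. With probability at least $1-\beta$, $Q$ is $\kappa$-regular with $1/\kappa\le\mathrm{poly}(A,U,1/\sigma,1/\beta)$.

*Proof.* We use the standard nondegeneracy of generic matrix games. Outside a closed null set, the optimal strategies $x,y$ are unique, their supports have equal size, and the value $v$ is smooth with gradient $xy^\top$.

Put
$$W=U+\frac{2A}\beta,\quad\tau_0=\frac\sigma{8AW^2},\quad\kappa_1=\frac{\beta\tau_0}{24A},\quad t=\frac{\kappa_1}{AW},\quad h=\frac{\beta\sigma t}{32A^2}.$$
By Markov's inequality, the event $\mathcal G=\{\|G\|_F\le2A/\beta\}$ fails with probability at most $\beta/4$. On $\mathcal G$ all entries of $Q$ are bounded by $W$. The mean of the noise in any one row or column has density at most $A/\sigma$, and it is independent of the orthogonal component of the noise.

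*Unused actions.* If row $a$ is unused, then $y$ and $v$ are the optimal strategy and value of the game with that row deleted. The slack of row $a$ against this pair is a translate of minus the row's mean noise. So row $a$ is unused with slack below $\kappa_1$ with probability at most $A\kappa_1/\sigma\le\kappa_1/\tau_0$.

*Used actions.* Fix a column $b$. On nondegenerate matrices with $y_b>0$, define for $0\le\tau\le\tau_0$
$$T_\tau(Q)=Q-\tau(Qe_b-v\mathbf1)\mathbf1^\top,\qquad y'=(1-\tau)y+\tau e_b.$$
Then $x^\top T_\tau(Q)=x^\top Q$ and $T_\tau(Q)y'=(1-\tau)Qy+\tau v\mathbf1$. So $(x,y')$ is optimal in $T_\tau(Q)$, with the same value $v$. The map is injective, since its image determines $v$, then $Qe_b$, and then $Q$.

The map is the sum of $\tau v(Q)\mathbf{11}^\top$ and the linear map $Q\mapsto Q(\mathrm{Id}-\tau e_b\mathbf1^\top)$. The linear map has determinant $(1-\tau)^\ell$ and multiplies $\mathbf{11}^\top$ by $1-\tau$. The rank-one determinant formula gives $T_\tau$ the Jacobian
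$$(1-\tau)^\ell\left(1+\frac\tau{1-\tau}\right)=(1-\tau)^{\ell-1}\ge\frac78.$$
On $\mathcal G$, the map moves $Q$ by at most $2\tau AW\le\sigma/(4W)$ in Frobenius norm. It therefore multiplies the Gaussian density by at least $e^{-1/4-1/32}>3/4$.

Let $X=\mathcal G\cap\{0<y_b<\kappa_1\}$. We have shown that $\Pr(T_\tau X)\ge\Pr(X)/2$. On $T_\tau X$ the optimal weight of $b$ lies in $(\tau,\tau+\kappa_1)$. So the images for $\tau=0,\kappa_1,2\kappa_1,\ldots\le\tau_0$ are disjoint up to null sets, and $\Pr(X)\le2\kappa_1/\tau_0$.

Both arguments are symmetric in the players. The probability that $\mathcal G$ holds while condition 1 or 2 fails with $\kappa_1$ is thus at most $6A\kappa_1/\tau_0=\beta/4$.

*Conditioning.* Let $\phi(y')=\max_a(Qy')_a$. Let $Y_b(u)$ be the $b$-th coordinate of a minimiser of $\phi(y')+uy'_b$ over probability vectors. This corresponds to adding $u$ to column $b$. The function $Y_b$ is nonincreasing with values in $[0,1]$. Integrating over the column's mean noise gives $\mathbb E[Y_b(-h)-Y_b(h)]\le2hA/\sigma$.

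By Markov's inequality, these differences and their analogues for rows are all at most $t/2$, except with probability $8hA^2/(\sigma t)=\beta/4$.

If $\phi(y')\le v+\varepsilon$, comparison with the minimisers at $u=\pm h$ gives $Y_b(h)-\varepsilon/h\le y'_b\le Y_b(-h)+\varepsilon/h$. Since $Y_b(h)\le y_b\le Y_b(-h)$,
$$\|y'-y\|_\infty\le t/2+\varepsilon/h.\tag2$$
Suppose $\mathbf1^\top z=0$, $\|z\|_\infty=1$ and $\|Q_{IJ}z-w\mathbf1\|_\infty=\mu$. Changing signs if necessary, assume $w\le0$. By condition 1, $y'=y+tz$ is a probability vector. By condition 2, unused rows earn at most $v-\kappa_1+tAW=v$ against it. Used rows earn at most $v+t\mu$.

Now (2) gives $t\le t/2+t\mu/h$, so $\mu\ge h/2$. The transpose is symmetric. The claim holds with $\kappa=h/2$. ∎

**From matrices to CSGs.** Put $R_{\max}=1+2|\Xi|/\beta$. All perturbed rewards are bounded by $R_{\max}$ except with probability $\beta/2$. Fix a state $s$, and condition on rewards at the other states that obey this bound.

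Let $V^v$ be the value vector when $s$ is made terminal with payoff $v$, and put
$$\Gamma(v)_{ab}=\sum_{s'}P(s'\mid s,a,b)V^v(s').$$
The matrix $\Gamma(v)$ does not depend on the reward matrix $r_s$. Its entries are nondecreasing and 1-Lipschitz in $v$, and they are bounded by $HR_{\max}+|v|$. Uniqueness in (1) gives $Q_s=r_s+\Gamma(V(s))$.

Write $r_s=r^\perp+\zeta\mathbf{11}^\top$, where $\zeta$ is the mean noise at $s$. Then $\zeta$ is independent of $r^\perp$ and has density at most $A/\sigma$. Equation (1) becomes
$$\zeta=\psi(V(s)),\qquad\psi(v)=v-\operatorname{val}(r^\perp+\Gamma(v)),$$
and $\psi$ is 1-Lipschitz.

Let $\mathcal B$ be the semialgebraic set of $v$ with $|v|\le HR_{\max}$ for which $r^\perp+\Gamma(v)$ is not $\kappa$-regular. Adding a constant to a matrix does not affect regularity. So the claim, applied for each fixed $v$ with $U=3HR_{\max}$ and failure probability $\beta'$, bounds the expected length of $\mathcal B$ by $2HR_{\max}\beta'$.

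If all rewards are bounded and $Q_s$ is not $\kappa$-regular, then $\zeta\in\psi(\mathcal B)$. This set depends only on $r^\perp$, and its length is at most that of $\mathcal B$. The event therefore has probability at most $2AHR_{\max}\beta'/\sigma$. Take $\beta'=\beta\sigma/(4|S|AHR_{\max})$ and sum over states. ∎

### Proof of Theorem 2

In each round, the learner computes the duration of the empirical game and the largest $\kappa$ for which it is regular. If the duration is finite and such a $\kappa$ exists, it applies Lemma 4. Corollary 1 gives soundness.

By Lemma 5, with probability at least $1-\beta$ the true game has $\Lambda\le\mathrm{poly}(|S|,A,H,1/\sigma,1/\beta)$. Suppose $\mathcal E$ holds and $\alpha\le(4\Lambda)^{-C}/(12d)$. Lemma 4, centred at the true kernel, shows that the empirical game has parameter at most $4\Lambda$. Its chart therefore has radius at least $12d\alpha$, and the algorithm stops. Corollary 1 gives the costs. ∎

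## E Proof for the lower bound (Theorem 3)

**The game $G_m$.** The nonterminal states are $e$, $s_0,\dots,s_{m+1}$ and $g_k^\pm$ for $1\le k\le m+1$. Play starts at $s_{m+1}$. Unspecified rewards are zero.

- At $s_0$, player 1 receives 190. Play moves to $e$ with probability $p=1/2$ and otherwise ends. At $e$, player 1 receives 20 and play ends.
- At $s_k$ with $k\ge1$, player 1 chooses whether to move to $g_k^+$ or $g_k^-$.
- At $g_k^\pm$, player 1 chooses *go* or *stop*, and player 2 chooses *left* or *right*. After *go*, play moves to $s_{k-1}$ with probability $1/2$. In all other cases it ends.

| Reward | go, left | go, right | stop, left | stop, right |
|---|---|---|---|---|
| Player 1 at $g_k^+$ | 64 | 116 | 154 | 226 |
| Player 1 at $g_k^-$ | 136 | 44 | 226 | 154 |
| Player 2 at $g_k^\pm$ | 1 | 2 | 2 | 1 |

Equilibria exist by backward induction. Write player 1's equilibrium payoff at $s_k$ as $200+z_k$, so that $z_0=20p-10$.

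Suppose $z=z_{k-1}\in[-11,11]$. At $g_k^\pm$, if *right* has probability $y$, then *go* beats *stop* by $(z+20)/2-20y$. Player 1 thus strictly prefers *go* against *left* and *stop* against *right*. Player 2 strictly prefers *right* against *go* and *left* against *stop*. The stage game therefore has a unique equilibrium, with $y=(z+20)/40$. It pays player 1 exactly $190\pm1.8z$. Choosing the better state gives
$$z_k=1.8|z_{k-1}|-10.$$

**Perturbations.** Take a $2\eta$-perturbation, for a small absolute constant $\eta$. Player 2's continuation payoffs remain bounded by 5 in absolute value, since each layer continues with probability at most $1/2+2\eta$. So all the strict preferences persist.

Player 1's stage payoff is a rational function of $z$ and the local parameters, with denominator near 20. For small enough $\eta$, independently of $m$, we therefore have $z_k=f_k(z_{k-1})$, where $f_k=\max(f_k^+,f_k^-)$ and
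$$|f_k^\pm(z)-(\pm1.8z-10)|\le0.1,\qquad\pm(f_k^\pm)'(z)\ge1.7\qquad(|z|\le11).$$
Each $f_k$ maps $[-11,11]$ into itself and has one turning point, which lies in $(-0.1,0.1)$. Also $z_0$ is affine in $p$, with slope at least 19.

**Expansion.** Fix an $\eta$-perturbation. Vary its parameter $p$ over an interval of length $2\cdot1.2^{-m}$ containing its actual value, compensating in the probability of ending play. For large $m$ these games are all $2\eta$-perturbations. Let $J_k$ be the interval of resulting values of $z_k$. Then $|J_0|\ge38\cdot1.2^{-m}$.

Call $J_k$ *central* if it meets $[-0.1,0.1]$. The next map multiplies its length by at least $0.85$ if it is central, and by at least $1.7$ otherwise. If no two consecutive intervals among $J_0,\dots,J_{m-1}$ were central, we would have $|J_m|\ge1.44^{m/2}|J_0|\ge38$. This is impossible inside $[-11,11]$.

So $J_k$ and $J_{k+1}$ are both central for some $k\le m-2$. Then $J_{k+1}$ contains a point below $-9.7$ and a point at least $-0.1$, so it contains $[-9.7,-0.1]$. The image of that interval under any of the maps contains $[-9.7,7]$. By induction,
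$$J_m\supseteq[-7,7].\tag3$$
There are thus two kernels, within $2\cdot1.2^{-m}$ of the given one, with $z_m=7$ and $z_m=-7$.

**Proof of (1).** At the first kernel every equilibrium starts by choosing $g_{m+1}^+$. At the second, every equilibrium starts by choosing $g_{m+1}^-$.

The probabilities being varied exceed $1/4$. Bounding relative entropy by the $\chi^2$ divergence, one sample therefore contributes at most $10(2\cdot1.2^{-m})^2$ to the relative entropy between the given kernel and either alternative. By the chain rule and Pinsker's inequality, any adaptive experiment with $K\le1.44^m/2000$ samples has total variation distance at most $\sqrt{20K}\,1.2^{-m}\le1/10$.

Each first move is wrong at one alternative, where a sound learner produces it with probability at most $\delta$. At the given kernel, each move is thus produced within $K$ samples with probability at most $\delta+1/10\le1/5$. Summing over the two moves proves (1).

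**Proof of (2).** Introduce absorbing states $w_1,w_2,\bot$. Replace each reward pair $(r_1,r_2)$ of $G_m$ by transitions to $w_1,w_2$ with probabilities $r_1/1000,r_2/1000$. Take this mass from the probability of ending play, and send the remainder of that probability to $\bot$.

Player 1 wants to reach $w_1$, and player 2 wants to avoid $\{w_1,\bot\}$. The payoffs are those of $G_m$ divided by 1000. After reducing $\eta$ by a constant factor, both (3) and the total variation bound still apply.

Add a new initial state, based on hide-or-run [11]. Player 1 may *hide*, *run* or *leave*, and player 2 may *wait* or *throw*.

- *Leave* moves to $s_m$.
- *(Hide, wait)* stays in place.
- *(Run, throw)* moves to $w_2$.
- The other two pairs move to a lottery state. It leads to $w_1$ with probability $\lambda=1/5$ and otherwise to $w_2$.

This is $G'_m$. Take $\eta<1/1000$, so that the perturbed $\lambda$ lies between $0.193$ and $0.207$.

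If $z_m=7$, leaving pays player 1 more than anything else can. Leaving, followed by a backward-induction equilibrium, is an equilibrium.

If $z_m=-7$, leaving pays less than $\lambda$, and no equilibrium exists. There are two cases.

- Suppose player 2 throws with positive probability. Player 1's only stationary best response is to hide surely. Player 2 then improves from $1-\lambda$ to 1 by waiting forever.
- Suppose player 2 waits surely. A stationary best response never leaves and runs with positive probability. Player 2 then improves on $1-\lambda$ by throwing at once.

So the two nearby kernels give opposite answers to the existence question. The total variation argument from (1) proves (2). ∎

## F Limitations

**Sampling.** Exact play uses fresh samples hidden from the other players. Proposition 1 shows that a fixed output strategy cannot suffice in general. A central learner may run the samplers and tell each player only their own action.

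**Solution concept.** The existence certificate and the welfare benchmark concern stationary equilibria, as in [14]. We make no claim about the existence of history-dependent equilibria.

**Complexity.** Our bounds count samples, and we do not claim polynomial running time. The exponents are not optimised. In particular, the general-sum upper and lower bounds are both singly exponential, but their exponents differ.
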